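# Total-variation lower bounds for clustering with low-degree statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-degree lower bounds for clustering show that no polynomial of small degree predicts, in mean square, whether two points share a cluster. They do not control the sign of such a polynomial, or a ratio of two of them. We strengthen the clustering theorem of Even, Giraud and Verzelen in three ways. First, we show that the joint law of any short list of low-degree polynomials is almost the same, in total variation, whether or not the two points share a cluster. This holds up to the exact BBP threshold, for every number $K\ge2$ of clusters. Second, we make the excess term of their mean-square bound vanish up to that threshold. Third, under their prior and in dimension $p\ge K$, we prove a new barrier $\sqrt K\wedge K^{7/6}n^{-1/3}$ for the squared separation. We also obtain in total variation the barriers that Carpentier and Verzelen proved in mean square for $K\gg p$. The proofs rest on one coupling argument and involve no graph enumeration.

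## 1. Introduction

When a Gaussian mixture has many components, the known efficient clustering methods need a much larger separation than exhaustive search does. The main evidence that this gap is intrinsic comes from lower bounds against low-degree polynomials (LD bounds). Schramm and Wein [SW22] introduced such bounds for estimation, and Sohn and Wein [SW25] showed how to reach sharp constants. See [Wei25] for a survey.

We work in the model of Even, Giraud and Verzelen [EGV25]. Let $n,K\ge2$ and $\bar\Delta>0$. The rows of $Y\in\mathbb R^{n\times p}$ are
$$Y_i=\mu_{k_i^*}+E_i,\qquad k_i^*\sim\mathcal U([K]),\quad E_i\sim\mathcal N(0,I_p),\quad \mu_k\sim\mathcal N(0,\lambda^2I_p),\quad \lambda^2=\bar\Delta^2/p,\tag{1}$$
where all labels, noise vectors and centers are independent. The target is $x=\mathbf 1\{k_1^*=k_2^*\}$. We write $MMSE_{\le D}$ for the least value of $\mathbb E(f(Y)-x)^2$ over polynomials $f$ of degree at most $D$.

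Theorem 3.1 of [EGV25] states that, if $p\ge D^5$ and $\zeta:=\frac{\bar\Delta^4}{p}\max(D^{18},n/K^2)<1$, then
$$MMSE_{\le D}\ge\frac1K-\frac1{K^2}\Big[1+\frac{\zeta}{(1-\sqrt\zeta)^3}\Big].\tag{2}$$
This reaches the BBP threshold $\bar\Delta^4=pK^2/n$. Three questions remain.

1. The bound only concerns the mean-square error of a polynomial. The typical size of a polynomial can be smaller than its $L^2$ norm by a factor exponential in $D$. So (2) does not exclude procedures that normalize, compare or round polynomials, although some such step is needed to output a partition.
2. The excess term in (2) does not vanish at a fixed fraction of the BBP threshold. For bounded $K$, the bound is void near that threshold.
3. The barrier is not tight for large $n$. It has since been improved under (1) when $K\gg p$ [CV26c], but, to our knowledge, not when $p\ge K$.

### 1.1. Our contributions

**A bound in total variation.** Let $f=(f_1,\dots,f_q)$ be any list of polynomials of degree at most $D$. Theorem 3.1 shows that the laws of $f(Y)$ given $x=1$ and given $x=0$ are close in total variation in each of the following regimes. Here $\ll$ hides a fixed power of $qD+\log(npK)$, and $m\ge3$ is a fixed integer.

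| Regime | Range | Condition on the separation | Previously known under (1) |
|---|---|---|---|
| (A) | $p\gg1$, any $K\ge2$ | $\bar\Delta^4\le(1-\varepsilon)pK^2/n$ and $\bar\Delta^4\ll p$ | in mean square [EGV25] |
| (B) | $K\gg1$ | $\bar\Delta^2\ll\sqrt{K\wedge p}\,(1\wedge K^2/n)^{1/3}$ | in mean square, only for $K\gg p$ [CV26c] |
| (C) | $K\gg p^{(m-1)/2}$ | $\bar\Delta^2\ll\sqrt p\,(1\wedge K^2/n)^{1/m}$ | in mean square [CV26c] |

Consequently, no function of $f(Y)$ estimates $x$ appreciably better than a constant, however costly that function is to compute. When $K=o(n)$, a partition built from such statistics does no better than a random guess (Corollary 3.2).

**A vanishing excess term.** Theorem 3.3 replaces the excess term of (2) by one that tends to zero at any fixed fraction of the BBP threshold. When $D\ge\log(npK)$, it also lowers the powers $D^{18}$ and $D^5$ to $D^{16}$ and $D^2$.

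**A higher barrier for $p\ge K$.** Regime (B) is new even for $MMSE_{\le D}$. It lies above the barrier of (2) when $K\le p\ll(nK)^{1/3}$. For example, when $p=K$ and $n=K^3$, the barrier for $\bar\Delta^2$ moves from $1$ to $K^{1/6}$, and this exponent is optimal.

### 1.2. Related literature

**Gaussian mixture clustering.** Lesieur et al. [L+16] predicted hardness below the BBP threshold. The first LD bound for estimating $x$ required $p\ge n$ [EGV24], and (2) removed this restriction. Carpentier and Verzelen then studied larger samples in three papers.

- For $p\ge K$ and centers that are orthogonal or opposite, [CV26a] proves the barrier $\sqrt K\wedge Kn^{-1/4}$. That prior differs from (1), and its barrier is higher than ours in (B).
- In small dimension, [CV26b] treats centers built from codes.
- For the prior (1), [CV26c] proves the mean-square barrier in (C). It matches this barrier up to $K^{o(1)}$ when $2\log K/\log p$ is a fixed non-integer above $2$.

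All these lower bounds concern the mean-square error of polynomials. So do the sharp results of [FJSW26] for the spiked Wigner model.

**Beyond mean square.** Lower bounds against thresholded polynomials are known for some testing problems; see [DKLP25, W+26, Yu26] and their references. Hsieh et al. [H+26] derive total-variation bounds for certain polynomial statistics when the low-degree advantage vanishes. These works concern settings where the planted law is hard to tell from a null law. That route is unavailable here, since in (B) and (C) the signal can lie far above the spectral detection threshold. For estimation, [YZ26] studies a different class, the stable algorithms.

**Origin of the tools.** Conditioning on latent variables before expanding in cumulants is the idea of [EGV25]. We condition on the centers and the noise, rather than on the labels. Replacing discrete variables by Gaussian ones with the same two moments is Lindeberg's method; see [MOO10] for polynomials. The second-moment computation of Appendix A.1 is of the kind used in [B+18]. That the other components act as noise appears in [Wei23, CV26c], and the rotation invariance of second moments underlies [CV26a]. Lemma A.3 is a vector form of a lemma of Kane [Kan14]. Cutoffs based on ratios of derivatives appear in [OST20, DKLP25]. Integration by parts with the Malliavin matrix is a classical route to total variation; see [NNP13].

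### 1.3. Organisation and notation

Section 2 presents the technique, Section 3 states the lower bounds, and Section 4 discusses their limits. The remaining proofs are in the appendices.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{op}$ the operator norm. The matrix $\mu\in\mathbb R^{K\times p}$ has rows $\mu_k$. We write $\partial_i$ for the gradient with respect to the $i$-th row of an $n\times p$ matrix. Constants $c,C>0$ may change from line to line. They depend only on the parameters $\varepsilon$ and $m$ of Theorem 3.1.

## 2. Proof technique for LD bounds by coupling

The aim is to show that the derivatives of a low-degree polynomial are almost orthogonal to all the differences $\mu_k-\mu_l$. In Sections 2.1 and 2.2, the pair $(\mu,E)$ is fixed.

### 2.1. Averaging over the labels

If $h(y)$ is a formal power series in $y\in\mathbb R^p$, then $h(\partial_i)$ is a well-defined operator on polynomials. These operators commute, and $e^{\langle v,\partial_i\rangle}$ translates row $i$ by $v$. Set
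$$\Lambda_\mu(y)=\frac1K\sum_{k}e^{\langle y,\mu_k\rangle},\qquad \pi_v(y)=\frac{e^{\langle y,v\rangle}}{\Lambda_\mu(y)},\qquad \pi_k=\pi_{\mu_k}.$$
Note that $\frac1K\sum_k\pi_k=1$. For a polynomial map $G$, let $\bar G=\bar G_\mu=\prod_i\Lambda_\mu(\partial_i)G$. Then
$$\bar G(E)=\mathbb E[G(Y)\mid\mu,E],\qquad G(Y)=\prod_{i=1}^n\pi_{k_i^*}(\partial_i)\,\bar G(E).\tag{3}$$

### 2.2. A norm adapted to the centers

We consider polynomial maps $G:\mathbb R^{n\times p}\to\mathcal H\otimes(\mathbb R^p)^{\otimes u}$, where $\mathcal H$ is a Euclidean space. The $u$ factors $\mathbb R^p$ are called *slots*. The gradient $\nabla G=(\partial_iG)_i$ has one more slot, the row index being absorbed into $\mathcal H$. The operator
$$\mathcal A_s=\frac1K\sum_{i=1}^n\partial_i^{\otimes s}$$
adds $s$ slots. Let $\mathcal C$ be the convex hull of the differences $\mu_k-\mu_l$. A *contraction* $\mathbf d$ selects $t(\mathbf d)\ge0$ slots and pairs each of them with a vector of $\mathcal C$. The result is denoted by $G[\mathbf d]$.

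Fix $\tau>0$ and $M\ge1$ with $\delta:=M\tau\le1/10$. Fix also a finite set $\mathcal S$ of positive integers, and positive numbers $(\omega_s)_{s\ge1}$ such that
$$\omega_s\ge\frac{\sqrt n}{K}\delta^s\qquad\text{for }s\notin\mathcal S.\tag{4}$$
A *word* $w$ is a product, possibly empty, of letters $\nabla$ and $\mathcal A_s$ with $s\in\mathcal S$. The letter $\nabla$ has weight $M$, and $\mathcal A_s$ has weight $\omega_s\tau^{-s}$. The weight $|w|$ is the product of the weights of the letters. Letters commute up to a permutation of indices. Define
$$\|G\|_\circ=\max_w\frac{\|wG(E)\|}{|w|},\qquad \|G\|_\star=\max_{w,\mathbf d}\frac{\|wG(E)[\mathbf d]\|}{|w|\,\tau^{t(\mathbf d)}}.$$
Both are norms, and $\|G(E)\|\le\|G\|_\circ\le\|G\|_\star$.

For a homogeneous polynomial $h$ of degree $s$, let $[h]$ be the infimum of $\sum_j|c_j|$ over all representations $h=\sum_jc_j\prod_{a=1}^s\langle y,d_{ja}\rangle$ with $d_{ja}\in\mathcal C$. For a series with homogeneous parts $h_s$, put $[h]_z=\sum_s[h_s]z^s$. This quantity is subadditive and submultiplicative.

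Let $v$ lie in the convex hull of the centers. Since $1/\pi_v=\frac1K\sum_ke^{\langle y,\mu_k-v\rangle}$, we have $[1/\pi_v-1]_z\le e^z-1$. Summing a geometric series gives
$$[\pi_v-1]_z\le2z\qquad\text{for }z\le1/10.\tag{5}$$

**Lemma 2.1.** *We have $\|G[\mathbf d]\|_\star\le\tau^{t(\mathbf d)}\|G\|_\star$, $\|\nabla G\|_\star\le M\|G\|_\star$, and $\|\mathcal A_sG\|_\star\le\omega_s\tau^{-s}\|G\|_\star$ for every $s\ge1$. If $h(0)=0$, then*
$$\big\|(h(\partial_i)G)_{i\le n}\big\|_\star\le[h]_\delta\|G\|_\star,\qquad \Big\|\sum_ih(\partial_i)G\Big\|_\star\le K\sum_{s\ge1}\omega_s[h_s]\,\|G\|_\star.$$

*Proof.* The bounds for contractions and for letters follow from the definition. A linear map acting only on $\mathcal H$ multiplies $\|\cdot\|_\star$ by at most its operator norm.

The family $(\partial_i^{\otimes s}G)_i$ is the restriction of $\nabla^sG$ to equal row indices, so its norm is at most $M^s\|G\|_\star$. The map $\mathcal A_sG$ is obtained from this family by a linear map of norm $\sqrt n/K$. With (4), this gives the bound on $\mathcal A_s$ for $s\notin\mathcal S$. The last two bounds follow by contracting the $s$ new slots and using the triangle inequality. ∎

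**Lemma 2.2.** *Let $I\subset[n]$. Let $h^{(i)}$, $i\in I$, be independent copies of a random series $h$ with $h(0)=0$, $\mathbb Eh=0$ and $\mathbb E[h]_\delta^2\le b^2$. Then*
$$\mathbb E\Big\|\prod_{i\in I}\big(1+h^{(i)}(\partial_i)\big)G(E)-G(E)\Big\|^2\le(e^{b^2}-1)\|G\|_\star^2.$$
*In particular,*
$$\mathbb E\big[\|G(Y)-\bar G(E)\|^2\,\big|\,\mu,E,k_1^*,k_2^*\big]^{1/2}\le8\delta\|\bar G\|_\star.\tag{6}$$

*Proof.* Expand the product over subsets of $I$. Distinct subsets give orthogonal terms. With independent copies $\tilde h^{(1)},\dots,\tilde h^{(j)}$ of $h$, the subsets of size $j$ contribute at most
$$\frac1{j!}\,\mathbb E\sum_{i_1,\dots,i_j}\big\|\tilde h^{(1)}(\partial_{i_1})\cdots\tilde h^{(j)}(\partial_{i_j})G(E)\big\|^2\le\frac{b^{2j}}{j!}\|G\|_\star^2,$$
by Lemma 2.1. Summing over $j\ge1$ gives the first claim.

For (6), put $G_1=\pi_{k_1^*}(\partial_1)\pi_{k_2^*}(\partial_2)\bar G$. By (5), $\|G_1-\bar G\|_\star\le4.4\,\delta\|\bar G\|_\star$. Apply the first claim to $G_1$, with $h^{(i)}=\pi_{k_i^*}-1$ for $i\ge3$ and $b=2\delta$, and use (3). ∎

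### 2.3. Hiding a few centers

We now let $(\mu,E)$ be random, as in (1). Given another pair $(\mu',E')$, possibly built with extra randomness, define
$$\mathcal R=\prod_{i=1}^ne^{\langle E_i'-E_i,\partial_i\rangle}\,\frac{\Lambda_{\mu'}}{\Lambda_\mu}(\partial_i),\qquad\text{so that}\qquad\bar G_{\mu'}(E')=\mathcal R\bar G_\mu(E).$$

**Theorem 2.3.** *Let $D\ge1$ and $\beta>0$. Suppose that, for every $J\subset[K]$ with $2\le|J|\le4D$, there is a pair $(\mu',E')$ with the following two properties.*

- *(Closeness) For every $G$ of degree at most $D$, whose coefficients may depend on $(\mu,E)$,*
$$\mathbb E\big[\|(\mathcal RG-G)(E)\|^2\,\big|\,\mu,E\big]\le\|G\|_\star^2/100.$$
- *(Hiding) Let $\Theta$ be a tensor that is a function of $(\mu',E')$. Let $\mathbf d$ pair $t\in[1,D+1]$ slots with differences $\mu_k-\mu_l$ whose indices are fixed elements of $J$. Then*
$$\mathbb P\big(\|\Theta[\mathbf d]\|>(\tau/2)^t\|\Theta\|\big)\le\beta.$$

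*Then every deterministic $g\ne0$ of degree at most $D$, with at most one slot, satisfies*
$$\mathbb P\big(\|\bar g\|_\star>\|\bar g\|_\circ\big)\le2\beta\,(|\mathcal S|+2)^DK^{2(D+1)}.$$

*Proof.* Write $B=\|\bar g\|_\star$. It is positive because $\bar g$ has the same leading part as $g$. If $B>\|\bar g\|_\circ$, the maximum defining $B$ is attained at some $(w,\mathbf d)$ with $t=t(\mathbf d)\ge1$. By convexity in each slot, we may take the vectors of $\mathbf d$ to be differences $\mu_k-\mu_l$ with $k\ne l$. The word has at most $D$ letters, and there are at most $D+1$ slots. So there are at most $(|\mathcal S|+2)^DK^{2(D+1)}$ choices of word, slots and indices.

Fix one choice, and let $\mathcal E$ be the event that it attains $B$. Let $J$ be its set of indices, and put $\Theta=w\bar g_{\mu'}(E')$. Apply Closeness and Markov's inequality to $w\bar g$ and to $w\bar g[\mathbf d]$. Given $(\mu,E)\in\mathcal E$, with probability at least $1/2$,
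$$\|\Theta\|\le\tfrac65|w|B\qquad\text{and}\qquad\|\Theta[\mathbf d]\|\ge\tfrac45|w|\tau^tB.$$
These two inequalities imply the event in Hiding. Hence $\mathbb P(\mathcal E)\le2\beta$, and a union bound concludes. ∎

## 3. Clustering Gaussian mixtures

**Set-up.** Under (1), for $q,D\ge1$, define
$$TV_{q,D}=\sup_f\ \mathrm{TV}\big(\mathcal L(f(Y)\mid x=1),\ \mathcal L(f(Y)\mid x=0)\big).$$
The supremum runs over all maps $f:\mathbb R^{n\times p}\to\mathbb R^q$ whose components are polynomials of degree at most $D$.

### 3.1. Lower bound in total variation

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$ and an integer $m\ge3$. There is $C_*=C_*(\varepsilon,m)$ with the following property. Let $L\ge qD+\log(npK)$, and assume one of*
$$\begin{aligned}
&\text{(A)}\quad p\ge L^{C_*}&&\text{and}\quad\bar\Delta^4\le\min\Big((1-\varepsilon)\frac{pK^2}{n},\ \frac{p}{L^{C_*}}\Big);\\
&\text{(B)}\quad K\ge L^{C_*}&&\text{and}\quad\bar\Delta^4\le\frac{K\wedge p}{L^{C_*}}\Big(1\wedge\frac{K^2}{n}\Big)^{2/3};\\
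&\text{(C)}\quad K\ge L^{C_*}p^{(m-1)/2}&&\text{and}\quad\bar\Delta^4\le\frac{p}{L^{C_*}}\Big(1\wedge\frac{K^2}{n}\Big)^{2/m}.
\end{aligned}$$
*Then $TV_{q,D}\le1/L$.*

The proof is in Appendix A. In (A), the BBP condition involves neither $q$ nor $D$. Suppose, for example, that $n^c\le p\le n^{1/c}$ and $K\le n^{1/2-c}$ for some fixed $c>0$. Then the theorem applies at any fixed fraction of the BBP threshold, with $q$ and $D$ as large as a small power of $n$.

For a partition $\hat G$ of $[n]$ into $K$ possibly empty groups, let
$$err(\hat G,G^*)=\min_\varpi\frac1{2n}\sum_k|G_k^*\triangle\hat G_{\varpi(k)}|,$$
where $G_k^*=\{i:k_i^*=k\}$ and $\varpi$ runs over the permutations of $[K]$. The next corollary is proved in Appendix C.

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1.*

1. *Every measurable function $\hat x$ of $q$ polynomials of degree at most $D$ satisfies $\mathbb E(\hat x-x)^2\ge(1-1/L)\operatorname{var}(x)$.*
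2. *Suppose that, for each pair $i\ne j$, the indicator that $\hat G$ puts $i$ and $j$ together is a measurable function of $q$ polynomials of degree at most $D$. The polynomials may depend on the pair. Then*
$$\mathbb E\,err(\hat G,G^*)\ge1-\frac1K-\sqrt{\frac Kn+\frac1L}.$$

### 3.2. Lower bound in mean square

For polynomials themselves, the conclusion is more precise. The proof is in Appendix B.

**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$ and let $L\ge D+\log(npK)$.*

1. *There is $C=C(\varepsilon)$ such that, if $p\ge CL^2$ and $\bar\Delta^4\le\min\big((1-\varepsilon)pK^2/n,\ p/(CL^{16})\big)$, then*
$$MMSE_{\le D}\ge\frac1K-\frac1{K^2}\Big[1+CL^4\frac{\bar\Delta^4}{p}+e^{-L}\Big].$$
2. *Under (B), with $C_*$ large enough, $MMSE_{\le D}\ge\frac1K-\frac1{K^2}\big[1+\frac1L\big]$.*

### 3.3. Comparison with known upper bounds

For fixed $K$ and proportional $n,p$, the BBP threshold in (A) is the point where the leading eigenvalues leave the bulk; see [B+18].

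For (B) and (C), we quote [CV26c, Corollary 2.4]. Fix $m\ge3$. There is a constant $C$ such that the following holds for large $K$, with $\eta_K=e^{C\sqrt{\log K}}$. Suppose that $\eta_KK^{2/m}\le p\le K$, that $K^2<n\le K^2p^{m/2}$, and that
$$\eta_K\sqrt p\,(K^2/n)^{1/m}\le\bar\Delta^2<\sqrt p.$$
Then thresholding one polynomial of degree $O(\log K)$ decides $x$, with both error probabilities tending to zero.

In that range $TV_{1,D}\to1$. So wherever (C), or (B) with $m=3$, applies in that range, its barrier is optimal up to $K^{o(1)}$. This includes $p=K$, where the lower and upper bounds of [CV26c] differ by a polynomial factor. Theorem 3.1 shows that their upper bound $K^{7/6}n^{-1/3}$ is the correct one.

## 4. Discussion and open problems

Theorem 3.1 concerns a restricted class of procedures. It does not prove hardness for all polynomial-time algorithms, and the polynomials must be chosen before the data are seen. Some restriction on $q$ is necessary, since $np$ linear forms reveal $Y$. We have not optimized $C_*$, and the best trade-off between $q$, $D$ and the separation is open.

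We prove no upper bound matching (B) when $p>K$. We also do not treat the orthogonal and symmetrized priors of [CV26a, CV26c], which give harder instances than (1) in some regimes.

## Appendix A. Proof of Theorem 3.1

Choose a large constant $C_0$ and then a small constant $c_0$, both depending only on $\varepsilon$ and $m$. Let $D\ge1$, $M\ge1$ and $T\ge C_0D(D+\log K)$, and recall that $\delta=M\tau$. We use the norm of Section 2.2 in three settings.

**(a)** Put $\theta=\bar\Delta^4/p$, $\tau^4=C_0T\theta$, $\mathcal S=\emptyset$ and $\omega_s=\sqrt n\,\delta^s/K$. Assume
$$\theta n/K^2\le1-\varepsilon,\qquad T\le c_0p,\qquad D\delta^2\le c_0,\qquad D\omega_3\le c_0.$$

**(b)** Put $\theta=\bar\Delta^4/(K\wedge p)$, $\tau^4=C_0T^3\theta$, $\mathcal S=\emptyset$ and $\omega_s=\sqrt n\,\delta^s/K$. Assume
$$D\le c_0K,\qquad D^2\delta\le c_0,\qquad D^6\omega_3\le c_0.$$

**(c)** Put $\theta=\bar\Delta^4/p$, $\tau^4=C_0T^3\theta$, $\mathcal S=\{1,\dots,m-1\}$, $\rho=c_0/D$ and $\omega_s=\rho^{s+1}$. Assume
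$$\delta\le\rho,\qquad\frac{\sqrt n}{K}\delta^m\le\rho^{m+1},\qquad(\delta/\lambda)^{m-1}<\rho^m\sqrt K.$$

In all three settings, $\delta\le1/10$ and (4) holds. In (c) we also have $\delta\ge\lambda$, and therefore $1/K\le\rho$.

**Proposition A.1.** *Assume (a), (b) or (c). Let $g\neq0$ be deterministic, of degree at most $D$, with at most one slot.*

1. *With probability at least $1-e^{-T}$, we have $\|\bar g\|_\star=\|\bar g\|_\circ$.*
2. *With probability at least $1-e^{-T}-CD^{m+2}/M$, we have $\|\bar g\|_\star=\|\bar g(E)\|$.*

Part 1 follows from Theorem 2.3 once we build couplings with $\beta=3e^{-2T}$. This is done in Sections A.1 and A.2. Part 2 is proved in Section A.3.

Now let $f$ be a list of $q$ polynomials of degree at most $D$. We may assume that $f$ is not constant. Let $v\le q$ be the maximal rank of its Jacobian. Select $v$ components whose Jacobian $\mathsf J$ has rank $v$ somewhere, and hence almost everywhere. Define
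$$P=\mathsf J^\top\operatorname{adj}(\mathsf J\mathsf J^\top)\,\mathsf J.$$
This is a nonzero $np\times np$ matrix polynomial of degree at most $2qD$. Almost everywhere, $P=\det(\mathsf J\mathsf J^\top)\,\Pi$, where $\Pi$ is the orthogonal projection onto the span of $\nabla f_1,\dots,\nabla f_q$. The second index of $P$ ranges over $[n]\times[p]$. We treat its $[p]$ part as a slot.

For $W\in\mathbb R^{n\times p}$, write $\partial_W$ for the derivative in direction $W$, and put $P_0=P$ and $P_1=PW$. For $\alpha>0$ and $b\ge1$, define
$$F=\big(b^{-s}\alpha^{-t-e}\,\nabla^s\partial_W^tP_e\big)_{s,t\ge0,\ e\in\{0,1\}},\qquad\chi=\frac{\|P\|^2}{\|F\|^2}\in[0,1].$$
The next lemma is proved in Section A.4.

**Lemma A.2.** *For deterministic $X,W\in\mathbb R^{n\times p}$,*
$$\mathrm{TV}\big(\mathcal L(f(X+W+E)),\mathcal L(f(X+E))\big)\le\mathbb E[1-\chi(X+E)]+7\sqrt q\,\alpha b.$$

**Choice of parameters.** We apply Proposition A.1 to $g=P$, with $2qD\le2L$ in place of $D$. Take $T=6C_0L^2$ and $M=L^a$, where $a=a(\varepsilon,m)$ is large. Since $L\ge2$, constants can be absorbed into powers of $L$.

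Use setting (a), (b) or (c) under (A), (B) or (C) respectively. In each case $\theta\le L^{-C_*}$ and $\delta\le L^{a'}\theta^{1/4}$, where $a'$ does not depend on $C_*$. Moreover:

- under (A), $\frac{\sqrt n}K\theta^{3/4}\le\theta^{1/4}\le L^{-C_*/4}$;
- under (B), $\frac{\sqrt n}K\theta^{3/4}\le L^{-3C_*/4}$;
- under (C), $\frac{\sqrt n}K\theta^{m/4}\le L^{-mC_*/4}$, $\delta/\lambda\le L^{a'}p^{1/4}$ and $\sqrt K\ge L^{C_*/2}p^{(m-1)/4}$.

So, for $C_*$ large enough, the assumptions of the setting hold and $\delta\le M^{-5}$.

**Changing one label.** Let $W$ have second row $\mu_{k_1^*}-\mu_{k_2^*}$ and all other rows zero. Then $Y+W$ has the law of $Y$ given $x=1$. Take $b=M^2$ and $\alpha=M\delta$.

Condition on $(\mu,E,k_1^*,k_2^*)$, and suppose that $\|\bar P\|_\star=\|\bar P(E)\|=:B$. By Lemma 2.1, inequality (6) and $\tau\le\delta$, the conditional $L^2$ norm of $\nabla^s\partial_W^tP_e(Y)$ is at most $2M^s\delta^{t+e}B$. Hence the conditional mean of $\|F(Y)\|^2-\|P(Y)\|^2$ is at most
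$$4B^2\sum_{(s,t,e)\ne0}M^{-2(s+t+e)}\le CB^2/M^2.$$
By (6) again, the event $\|P(Y)\|<B/2$ has conditional probability at most $C\delta^2$. Adding the failure probability of Proposition A.1, we get
$$\mathbb E[1-\chi(Y)]\le e^{-T}+CL^{m+2}/M+C/M^2+C\delta^2.$$

Apply Lemma A.2 conditionally on $(\mu,k^*)$, and use the convexity of total variation. Since $\alpha b=M^3\delta\le M^{-2}$, taking $a$ large gives
$$\mathrm{TV}\big(\mathcal L(f(Y)\mid x=1),\mathcal L(f(Y))\big)\le\frac1{2L}.$$
The left side equals $1-1/K\ge1/2$ times the distance between the laws given $x=1$ and given $x=0$. This proves Theorem 3.1. ∎

### A.1. The coupling in settings (a) and (c)

Fix $J$ with $2\le|J|\le4D$, and put $r=|J|-1$, so that $r^2\le T$. Let $u_1,\dots,u_r$ be an orthonormal basis of the vectors of $\mathbb R^K$ that are supported on $J$ and sum to zero. Let $\bar\mu_J$ be the average of the centers indexed by $J$. For $k\in J$, put $\nu_k=\mu_k-\bar\mu_J\in\mathcal C$.

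**Construction.** We merge the centers of $J$: set $\mu_k'=\bar\mu_J$ for $k\in J$, and $\mu_k'=\mu_k$ otherwise. Let $\Gamma\in\mathbb R^{r\times p}$ have rows $\mu^\top u_a$. Its entries are i.i.d. $\mathcal N(0,\lambda^2)$, and it is independent of $(\mu',E)$. For $k\neq l$ in $J$,
$$\mu_k-\mu_l=\Gamma^\top\mathbf c,\qquad\text{where }\mathbf c_a=u_a(k)-u_a(l)\text{ and }\|\mathbf c\|^2=2.\tag{7}$$

In (c), take $E'=E$. In (a), take $E_i'=E_i+\xi_i$ with $\xi_i=\sum_{k\in J}a_{ik}\nu_k$, where the $a_{ik}$ are new i.i.d. $\mathcal N(0,1/K)$ variables. Equivalently, $E'=E+A\Gamma$, where $A\in\mathbb R^{n\times r}$ has i.i.d. $\mathcal N(0,1/K)$ entries.

**Closeness.** We have $\Lambda_{\mu'}/\Lambda_\mu=1+\frac1K\sum_{k\in J}(\pi_{\bar\mu_J}-\pi_k)$. By (5), the series $H=\log(\Lambda_{\mu'}/\Lambda_\mu)$ satisfies $[H]_{1/10}\le|J|/K$. Hence
$$K[H_s]\le4D\cdot10^s.$$

In (c), $\mathcal R=\exp(\sum_iH(\partial_i))$. By Lemma 2.1, the exponent has operator norm at most $4D\sum_{s\ge1}10^s\rho^{s+1}\le Cc_0$ for $\|\cdot\|_\star$. Closeness follows.

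In (a), let $\Sigma=\frac1K\sum_{k\in J}\nu_k\nu_k^\top$, the covariance of $\xi_i$ given $\mu$. Merging preserves the mean of the centers and lowers their covariance by $\Sigma$. So $H_1=0$ and $H_2=-\frac12y^\top\Sigma y$. Therefore
$$\mathcal R=\prod_i\big(1+h^{(i)}(\partial_i)\big)\cdot\exp\Big(\sum_i\sum_{s\ge3}H_s(\partial_i)\Big),\qquad h^{(i)}(y)=e^{\langle y,\xi_i\rangle-y^\top\Sigma y/2}-1.$$
The exponent has operator norm at most $4D\sum_{s\ge3}10^s\omega_s\le Cc_0$. Given $\mu$, the $h^{(i)}$ are i.i.d. and centered, and
$$[h^{(i)}]_\delta\le\exp\big(\delta\sqrt{|J|}\,\|a_i\|+\delta^2/2\big)-1.$$
Since $K\|a_i\|^2\sim\chi^2_{|J|}$ and $|J|\le K$, we get $\mathbb E[h^{(i)}]_\delta^2\le CD\delta^2\le Cc_0$. Lemma 2.2 then gives Closeness.

**A reduction for Hiding.** We may normalize $\Theta$ so that $\|\Theta\|\in\{0,1\}$. Let $d_1,\dots,d_t$ be the vectors of $\mathbf d$. View $\Theta$ as a matrix acting on $\mathsf d=d_1\otimes\dots\otimes d_t$. Put $j=\lceil T/t\rceil$ and $N=2jt\in[2T,4T]$. Then
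$$\|\Theta\mathsf d\|^{2j}=\big\langle(\Theta^\top\Theta)^{\otimes j},\mathsf d^{\otimes2j}\big\rangle,\qquad\|(\Theta^\top\Theta)^{\otimes j}\|\le1.\tag{8}$$
By Markov's inequality, Hiding holds with $\beta=3e^{-2T}$ as soon as
$$\mathbb E\big[\mathbf 1_\Omega\|\Theta\mathsf d\|^{2j}\big]\le(\tau/6)^N\quad\text{for some event $\Omega$ with }\mathbb P(\Omega^c)\le2e^{-2T}.\tag{9}$$

Let $(\tilde d_i)$ be a copy of $(d_i)$, conditionally independent given $(\mu',E')$. By (8), Cauchy–Schwarz and Hölder,
$$\mathbb E\|\Theta\mathsf d\|^{2j}\le\Big(\mathbb E\prod_{i\le t}\langle d_i,\tilde d_i\rangle^{2j}\Big)^{1/2}\le\max_i\|\langle d_i,\tilde d_i\rangle\|_{L^N}^{N/2}.\tag{10}$$

**Hiding in (c).** Here $d_i$ and $\tilde d_i$ are independent $\mathcal N(0,2\lambda^2I_p)$ vectors. By Gaussian hypercontractivity, the $L^N$ norm of a quadratic polynomial is at most $N$ times its $L^2$ norm. So $\|\langle d_i,\tilde d_i\rangle\|_{L^N}\le2N\sqrt\theta\le(\tau/6)^2$, and (10) gives (9).

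**Hiding in (a).** Let $\Omega$ be the event
$$\sqrt K\|A\|_{op}\le\sqrt n+3\sqrt T\qquad\text{and}\qquad\|\Gamma\|_{op}\le\lambda(\sqrt p+3\sqrt T).$$
The operator norm of an $n\times r$ standard Gaussian matrix exceeds $\sqrt n+\sqrt r+u$ with probability at most $e^{-u^2/2}$ [DS01]. Hence $\mathbb P(\Omega^c)\le2e^{-2T}$.

Condition on $\mu'$. Given $(A,\Gamma)$, the density of $E'$ with respect to the standard Gaussian law is $Z\mapsto\exp(\langle A\Gamma,Z\rangle-\|A\Gamma\|^2/2)$. Use (8) and Cauchy–Schwarz under the standard Gaussian law. With tildes now denoting an independent copy of $(A,\Gamma)$, and using (7), we get
$$\Big(\mathbb E\big[\mathbf 1_\Omega\|\Theta\mathsf d\|^{2j}\big]\Big)^2\le\mathbb E\Big[\mathbf 1_\Omega\,e^{\langle A\Gamma,\tilde A\tilde\Gamma\rangle}\big(2\|\Gamma\tilde\Gamma^\top\|\big)^N\Big].\tag{11}$$
We dropped the indicator of the copy, which is allowed because the integrand is nonnegative.

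Integrating over $\tilde A$ turns the exponential into $\exp(\|A\Gamma\tilde\Gamma^\top\|^2/(2K))$. Given $\Gamma$, project the rows of $\tilde\Gamma$ onto the row space of $\Gamma$. This gives $\|\Gamma\tilde\Gamma^\top\|^2\le\lambda^2\|\Gamma\|_{op}^2S$ with $S\sim\chi^2_{r^2}$. On $\Omega$, the exponent is therefore at most $\kappa S/2$, where
$$\sqrt\kappa=\frac{\lambda^2}{K}(\sqrt n+3\sqrt T)(\sqrt p+3\sqrt T)\le\big(\sqrt{1-\varepsilon}+3\sqrt{\theta T}\big)\big(1+3\sqrt{T/p}\big).$$
Since $\sqrt{\theta T}\le c_0$ and $T/p\le c_0$, we have $\kappa\le1-\varepsilon/2$. This is where the exact BBP constant enters.

On $\Omega$ we also have $\lambda\|\Gamma\|_{op}\le2\sqrt\theta$. So the right side of (11) is at most
$$(4\sqrt\theta)^N\,\mathbb E\big[e^{\kappa S/2}S^{N/2}\big]\le(4\sqrt\theta)^N(2/\varepsilon)^{(r^2+N)/2}(r^2+N)^{N/2}\le(C\theta T)^{N/2},$$
where $C$ depends only on $\varepsilon$. For $C_0$ large enough, this proves (9). ∎

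### A.2. The coupling in setting (b)

Keep $J$, $r$ and $u_a$ as in Section A.1.

**Construction.** Let $\ell=\lfloor(K-|J|)/(2r)\rfloor\ge K/(16D)$. Choose disjoint pairs $\{k_{al},k_{al}'\}$ outside $J$, for $a\le r$ and $l\le\ell$. With new independent uniform signs $\sigma_{al}$, set
$$v_a=\frac1{\sqrt{2\ell}}\sum_{l\le\ell}\sigma_{al}\big(e_{k_{al}}-e_{k_{al}'}\big),\qquad O=I_K-\sum_a(u_a-v_a)(u_a-v_a)^\top.$$
The vectors $u_a,v_a$ are orthonormal. So $O$ is orthogonal, exchanges $u_a$ and $v_a$, and fixes the all-ones vector $\mathbf 1$. Take $\mu'=O\mu$ and $E'=E$. By rotation invariance, $\mu'$ has the law of $\mu$ and is independent of $\sigma$.

**Hiding.** By (7), a difference indexed in $J$ equals $d=\mu'^\top v$, where $v=\sum_a\mathbf c_av_a$ and $\|v\|^2=2$. Its conditionally independent copy is $\tilde d=\mu'^\top\tilde v$, where $\tilde v$ uses new signs $\tilde\sigma$.

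Given the signs, $\langle d,\tilde d\rangle$ is a Gaussian quadratic form with mean $\bar\Delta^2\langle v,\tilde v\rangle$ and variance at most $8\bar\Delta^4/p$. Also, $\langle v,\tilde v\rangle=\sum_a\mathbf c_a^2\,\ell^{-1}\sum_l\sigma_{al}\tilde\sigma_{al}$. Khintchine's inequality and hypercontractivity give
$$\|\langle d,\tilde d\rangle\|_{L^N}\le CN\bar\Delta^2(\ell^{-1/2}+p^{-1/2})\le CT\sqrt{D\theta}\le(\tau/6)^2.$$
Then (10) gives (9).

**Closeness.** Here $\mathcal R=\exp(\sum_iH(\partial_i))$ with $H=\log(\Lambda_{\mu'}/\Lambda_\mu)$. Since $O$ preserves $\mu^\top\mathbf 1$ and $\mu^\top\mu$, we have $H_1=H_2=0$.

To use the cancellations due to the signs, we extend $[\cdot]$ to polynomials that depend on $\sigma$. Call *sign factor* a polynomial
$$(2D\ell)^{-1/2}\sum_{l\le\ell}\sigma_{al}h_l,$$
where the $h_l$ do not depend on $\sigma$, are homogeneous of a common positive degree, and satisfy $[h_l]\le1$. Define $[h]'$ like $[h]$, with two changes. The products may contain sign factors, in addition to linear forms $\langle y,d\rangle$ with $d\in\mathcal C$ not depending on $\sigma$. The coefficients $c_j$ may depend on $\sigma$, at the cost $\max_\sigma|c_j|$. The quantity $[h]_z'=\sum_s[h_s]'z^s$ is again subadditive and submultiplicative.

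We claim that, for $G$ of degree at most $D$,
$$\big(\mathbb E_\sigma\|(\mathcal RG-G)(E)\|^2\big)^{1/2}\le\Big(\exp\Big(K\sum_s\omega_s[H_s]'\Big)-1\Big)\|G\|_\star.\tag{12}$$
Expand the exponential, and expand each $H_s$ along a representation. By the triangle inequality, it suffices to bound a product of operators of the form $\sum_ih(\partial_i)$, where each $h$ is a product of linear forms and sign factors. Let $s_1,\dots,s_j$ be their degrees.

If this product does not annihilate $G$, it contains $b\le D$ sign factors. Expanding them, its value on $G$ at $E$ is
$$(2D\ell)^{-b/2}\sum_{l_1,\dots,l_b}\sigma_{a_1l_1}\cdots\sigma_{a_bl_b}\,V_{l_1\dots l_b}.$$
The tensors $V$ do not depend on $\sigma$, and Lemma 2.1 bounds their norms by $\prod_{i\le j}(K\omega_{s_i})\|G\|_\star$. In the second moment, a term survives only if its $2b$ signs can be matched in equal pairs. There are at most $(2b-1)!!\,\ell^b\le(2D\ell)^b$ such terms. This proves (12).

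It remains to bound $[H_s]'$. Put $\gamma_a=\mu^\top(v_a-u_a)$, so that $\mu_k'-\mu_k=\sum_a(u_a(k)-v_a(k))\gamma_a$. The form $\langle y,\mu^\top v_a\rangle$ is $\sqrt D$ times a sign factor, and $\mu^\top u_a=\sum_{k\in J}u_a(k)\nu_k$. Hence
$$[\langle y,\gamma_a\rangle]'\le\sqrt D+\sqrt{|J|}\le3\sqrt D.$$
Take $z=c/D^2$ with $c$ small, and split
$$K\Big(\frac{\Lambda_{\mu'}}{\Lambda_\mu}-1\Big)=\sum_k\pi_k\big(e^{\langle y,\mu_k'-\mu_k\rangle}-1\big)$$
into three parts.

- For $k\in J$, we have $\sum_a|u_a(k)|\le2\sqrt D$, so $[\langle y,\mu_k'-\mu_k\rangle]'\le6D$. These indices contribute at most $CD^2z$ to $[\cdot]_z'$.
- For $k\notin J$, the linear terms of the exponentials add up to $-\sum_a\langle y,\gamma_a\rangle\sum_kv_a(k)\pi_k$. The inner sum has no constant term. By (5), its part of degree $s$ is $10^s\sqrt D$ times a sign factor. The contribution is at most $CD^2z^2$.
- For $k\notin J$, at most one $v_a(k)$ is nonzero, and $\sum_k|v_a(k)|^j\le1$ for $j\ge2$. So the terms of order at least two contribute at most $CD^2z^2$.

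For $c$ small, the total is at most $1/2$. Thus $[H]_z'\le1/K$, and $K[H_s]'\le(CD^2)^s$. The exponent in (12) is then at most $\sum_{s\ge3}(CD^2)^s\omega_s\le Cc_0$, which gives Closeness. ∎

### A.3. Proof of Proposition A.1, part 2

**Lemma A.3.** *Let $G$ be a polynomial map of degree at most $D$ with values in a Euclidean space, and let $Z$ be a standard Gaussian vector. For every $u>0$,*
$$\mathbb P\big(\|\nabla G(Z)\|>u\|G(Z)\|\big)\le CD^2/u.$$

*Proof.* Let $Z'$ and $\gamma$ be new independent standard Gaussian vectors. Put $h(\vartheta)=\langle\gamma,G(Z\cos\vartheta+Z'\sin\vartheta)\rangle$. This is a stationary random trigonometric polynomial of degree at most $D$.

If $h\not\equiv0$, then $|h'/h|\le D+\sum_j|e^{i\vartheta}-z_j|^{-1}$ for at most $2D$ complex roots $z_j$. For $u\ge2D$, the inequality $|h'|>u|h|$ thus forces $e^{i\vartheta}$ to lie within $4D/u$ of a root. By stationarity, $\mathbb P(|h'(0)|>u|h(0)|)\le CD^2/u$. For $u<2D$, this bound is trivial.

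Given $Z$, we have $\mathbb Eh(0)^2=\|G\|^2$, $\mathbb Eh'(0)^2=\|\nabla G\|^2$ and $\mathbb Eh'(0)^4\le9\|\nabla G\|^4$. By the Paley–Zygmund and Chebyshev inequalities, both $|h'(0)|\ge\|\nabla G\|/2$ and $|h(0)|\le6\|G\|$ hold with conditional probability at least $\frac1{16}-\frac1{36}$. The lemma follows. ∎

Each $w\bar g_\mu(E)$ is a polynomial of degree at most $D$ in the standard Gaussian vector $(E,\mu/\lambda)$. Let $\mathsf D$ be the gradient in that vector. Up to the order of their letters, at most $(D+1)^m$ words do not annihilate $g$. Apply Lemma A.3 to each of them and to its successive derivatives. With probability at least $1-CD^{m+2}/M$,
$$\|\mathsf D^sw\bar g(E)\|\le(M/2)^s\|w\bar g(E)\|\qquad\text{for all $w$ and all }s\le m.\tag{13}$$

Assume (13) and the event of part 1, and put $B=\|\bar g\|_\star=\|\bar g\|_\circ>0$. We show that only the empty word can attain $\|\bar g\|_\circ$. A word $\nabla w$ cannot, because (13) gives $\|\nabla w\bar g(E)\|\le M|w|B/2$. This settles (a) and (b).

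In (c), we must also exclude the words $\mathcal A_sw$ with $s<m$. We do so by comparing $\mathcal A_s$ with the $s$-th derivative in one center. Replacing $\mu_k$ by $\mu_k+v$ multiplies $\Lambda_\mu$ by $1+\frac1K\pi_k(e^{\langle y,v\rangle}-1)$. The logarithm of this factor is
$$\frac1K\sum_{j\ge1}\frac{\langle y,v\rangle^j}{j!}\psi_j,\qquad\psi_j=K\kappa_j(\pi_k/K).$$
Here $\kappa_j(\varrho)$ is the $j$-th cumulant of a Bernoulli variable with mean $\varrho$. It is a polynomial of the form $\varrho+O(\varrho^2)$. So for $j<m$ we have $|\psi_j(0)-1|\le C/K$ and $[\psi_j]_{1/10}\le C$.

Put $\mathcal T_j=\frac1K\sum_i\partial_i^{\otimes j}\psi_j(\partial_i)$. By Lemma 2.1, the operator norm of $\mathcal T_j-\mathcal A_j$ for $\|\cdot\|_\star$ is at most
$$C\tau^{-j}\Big(\frac{\omega_j}{K}+\sum_{b\ge1}10^b\omega_{j+b}\Big)\le C\rho\,\omega_j\tau^{-j}.$$

By Faà di Bruno's formula, $\nabla_{\mu_k}^sw\bar g$ is a sum over the partitions of $[s]$. A partition with block sizes $j_1,\dots,j_b$ contributes $\mathcal T_{j_1}\cdots\mathcal T_{j_b}w\bar g$, up to a permutation of slots. If $b\ge2$, this term has norm at most $C\rho^{s+2}\tau^{-s}|w|B$. Therefore, for every $k$ and for $c_0$ small enough,
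$$\big\|\nabla_{\mu_k}^sw\bar g(E)-\mathcal A_sw\bar g(E)\big\|\le\tfrac12\omega_s\tau^{-s}|w|B.$$

Suppose that $\mathcal A_sw$ attains $B$, that is, $\|\mathcal A_sw\bar g(E)\|=\omega_s\tau^{-s}|w|B$. The $K$ tensors $\lambda^s\nabla^s_{\mu_k}w\bar g(E)$ are disjoint blocks of $\mathsf D^sw\bar g(E)$. With (13), this gives
$$\tfrac12\sqrt K\,\rho^{s+1}(\lambda/\tau)^s|w|B\le\|\mathsf D^sw\bar g(E)\|\le(M/2)^s|w|B.$$
Hence $\rho^m\sqrt K\le(\delta/\lambda)^{m-1}$, which contradicts (c). ∎

### A.4. Proof of Lemma A.2

Some derivative of $P$ is a nonzero constant, so $F$ never vanishes. By construction, $\|\nabla F\|\le b\|F\|$ and $\|\partial_WF\|\le\alpha\|F\|$. The smooth map $U=F/\|F\|$ thus satisfies $\|\nabla U\|\le b$ and $\|\partial_WU\|\le\alpha$.

Two of the components of $U$ are $U_0=P/\|F\|$ and $U_1=PW/(\alpha\|F\|)$. Since $\chi=\|U_0\|^2$, we have $|\partial_W\chi|\le2\alpha$. Since $P$ is a nonnegative multiple of a projection of rank $v$, we have $\operatorname{tr}U_0=\sqrt v\,\|U_0\|$. Define the smooth vector field $V=\alpha\operatorname{tr}(U_0)\,U_1$. Then, almost everywhere,
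$$V=\chi\,\Pi W,\qquad\|V\|\le\sqrt q\,\alpha,\qquad\|\nabla V\|\le2\sqrt q\,\alpha b.$$

Let $\phi:\mathbb R^q\to[0,1]$ be smooth with compact support, and put $\Phi=\phi\circ f$. Almost everywhere $\nabla\Phi=\Pi\nabla\Phi$, so $\chi\,\partial_W\Phi=\langle\nabla\Phi,V\rangle$. Evaluate all functions at $X+sW+E$. Gaussian integration by parts gives
$$\frac{d}{ds}\mathbb E[\chi\Phi]=\mathbb E\big[\Phi\,\big(\partial_W\chi+\langle E,V\rangle-\operatorname{div}V\big)\big].$$
The Gaussian divergence inequality [Nua06, Section 1.3] states that
$$\mathbb E(\langle E,V\rangle-\operatorname{div}V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|^2.$$
So the derivative is at most $2\alpha+\sqrt{5q}\,\alpha b$ in absolute value.

Integrate over $s\in[0,1]$, and use $1-\chi(X+W+E)\le1-\chi(X+E)+2\alpha$. We obtain
$$\mathbb E\Phi(X+W+E)-\mathbb E\Phi(X+E)\le\mathbb E[1-\chi(X+E)]+4\alpha+\sqrt{5q}\,\alpha b.$$
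The supremum of the left side over $\phi$ is the total variation distance. ∎

## Appendix B. Proof of Theorem 3.3

Take $M^2=2D$ and $T=6C_0L^2$.

For part 1, use setting (a). Then $\delta^4\le CL^4\theta$ and $\sqrt n/K\le\theta^{-1/2}$. Hence $D\delta^2\le CL^3\theta^{1/2}$ and $D\omega_3\le CL^4\theta^{1/4}$. So the assumptions of (a) hold when the constant of the theorem is large enough.

For part 2, use setting (b). As in Appendix A, its assumptions hold for $C_*$ large enough, and $\delta$ is then smaller than any prescribed negative power of $L$.

Let $f$ be a real polynomial of degree at most $D$ with $\mathbb Ef(Y)^2=1$. By (3) and $\frac1K\sum_k\pi_k=1$,
$$\mathbb E\big[(x-\tfrac1K)f(Y)\,\big|\,\mu,E\big]=\frac1{K^2}\sum_k(\pi_k-1)(\partial_1)\,(\pi_k-1)(\partial_2)\,\bar f(E).$$
By (5) and Lemma 2.1, the absolute value of this quantity is at most $4\delta^2\|\bar f\|_\star/K$.

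The Hermite expansion in $E$ and Jensen's inequality give $\mathbb E\|\nabla^s\bar f(E)\|^2\le D^s\,\mathbb E\bar f(E)^2\le D^s$. Since $\mathcal S=\emptyset$, it follows that $\mathbb E\|\bar f\|_\circ^2\le\sum_s2^{-s}=2$.

On the event of Proposition A.1, part 1, we have $\|\bar f\|_\star=\|\bar f\|_\circ$. On its complement, we use Cauchy–Schwarz. Since $Ke^{-T/2}\le e^{-L}$, this yields
$$|\operatorname{cov}(x,f(Y))|\le\frac{6\delta^2}{K}+e^{-T/2}\le\frac{6\delta^2+e^{-L}}{K}.$$
Finally, $MMSE_{\le D}=\operatorname{var}(x)-\sup_f\operatorname{cov}(x,f(Y))^2$, where the supremum runs over such $f$. Therefore
$$MMSE_{\le D}\ge\frac1K-\frac1{K^2}\big[1+72\,\delta^4+e^{-L}\big].$$
Both parts follow from the bounds on $\delta$. ∎

## Appendix C. Proof of Corollary 3.2

**Part 1.** Let $p_0$ and $p_1$ be the densities of $f(Y)$ given $x=0$ and $x=1$, with respect to a common measure. The least mean-square error of a function of $f(Y)$ is
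$$\operatorname{var}(x)\int\frac{p_0p_1}{(1-1/K)p_0+p_1/K}\ \ge\ \operatorname{var}(x)\int p_0\wedge p_1\ \ge\ \operatorname{var}(x)\,(1-1/L).$$

**Part 2.** Let $\hat x_{ij}$ and $x_{ij}$ indicate that $i$ and $j$ share a group of $\hat G$ and of $G^*$ respectively. For $i\ne j$, Theorem 3.1 and exchangeability give $\operatorname{cov}(\hat x_{ij},x_{ij})\le1/(KL)$. Put $n_{ak}=|\hat G_a\cap G_k^*|$. Then
$$S:=\sum_{a,k}\Big(n_{ak}-\frac{|\hat G_a|}{K}\Big)^2=\sum_{i,j}\hat x_{ij}\Big(x_{ij}-\frac1K\Big),\qquad\text{so}\qquad\mathbb ES\le n+\frac{n^2}{KL}.$$
For every permutation $\varpi$, Cauchy–Schwarz gives $\sum_kn_{\varpi(k)k}\le n/K+\sqrt{KS}$. Since $err(\hat G,G^*)=1-\frac1n\max_\varpi\sum_kn_{\varpi(k)k}$, Jensen's inequality completes the proof. ∎
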